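# Online Convex Optimisation: The Optimal Regret for all Comparators and all Weightings Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching, dynamic, strongly adaptive and discounted regret are instances of one quantity: the regret against a moving comparator, with a non-negative weight on each trial. We determine its optimal order for every comparator and every weighting. The answer is a norm that measures how well a sequence is approximated by dyadic step functions. A single deterministic algorithm attains this norm for all comparators and weightings at once, with no extra logarithmic factor. Conversely, take any algorithm with $\mathcal O(\sqrt T)$ static regret and tell it the weighting and the comparator in advance, up to exchanging the halves of dyadic segments. Its weighted regret, against that comparator or against a constant one, is still at least a constant multiple of the norm. Thus, among the regret bounds that favour no particular arrangement of time, there is a least one.

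## 1 Introduction

In online convex optimisation a learner repeatedly picks an action from a convex set and then pays a convex loss. For a stationary environment the theory is settled: the optimal regret over $T$ trials is $\Theta(\sqrt T)$. For a changing environment there is instead a catalogue of results. Each chooses a measure of change, such as the number of switches or the path length, and is optimal in the worst case over all comparators sharing that measure.

Pasteris, Hicks, Mavroudis and Herbster [18] showed that much finer adaptation is possible at no cost. Their algorithm RESET has switching regret $\mathcal O(\sum_k\sqrt{\Lambda_k})$ on every segmentation with lengths $\Lambda_k$, matching a learner that knows the segmentation. It also has dynamic regret $\mathcal O(\sum_k\sqrt{(1+P_k)\Lambda_k})$, where $P_k$ is the path length in the $k$-th segment. This raises the question of where such refinements end. Is there a best measure of non-stationarity, and can one algorithm attain it?

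We answer both questions positively. We also allow the trials to be weighted arbitrarily, which covers the regret on any segment or any other subset of trials. Our algorithm REWIND guarantees, for every weighting $\omega$ and comparator $u$,
$$\sum_t\omega_t\big(\ell_t(x_t)-\ell_t(u_t)\big)\le 52\big(\|\omega\|_\star+\|\omega u\|_\star\big),$$
where $\|\cdot\|_\star$ is the *segment norm* of Section 2.2. Both of the above bounds of RESET follow, as does strong adaptivity.

Our main result is that this bound is tight for each individual pair $(\omega,u)$. A learner told $u$ exactly could simply play it, so something must be hidden. We hide only one bit per dyadic segment: the order of its two halves. As in [18], optimality is up to a factor that depends on the action set. The factor does not depend on $T$, $\omega$ or $u$.

**Related works:** Switching regret goes back to [11]. Dynamic regret was introduced in [26], and the rate $\sqrt{(1+P)T}$ for unknown path length $P$ is due to [23]. Strongly adaptive algorithms [7, 13] have regret $\mathcal O(\sqrt{\Lambda\ln T})$ on each segment of length $\Lambda$. Trade-offs that force a logarithm here appear in [8, 14]. The work [6] bounds the dynamic regret on every segment, and the recent works [21, 22] reduce dynamic regret to switching and interval regret. Time weightings drawn from a given finite family were studied in [4].

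The closest upper bound to ours is that of [25], which controls the unweighted dynamic regret by the Haar coefficients of the comparator, up to logarithmic factors. The work [12] gives a family of dynamic bounds and trade-offs between them. The work [9] reduces the achievability of a given bound to a probabilistic inequality. To our knowledge, no earlier work identifies a least achievable bound or proves a lower bound that is tight for every comparator. Our notion of optimality follows the order-oblivious instance optimality of [2], and our norm is a relative of the tree approximation spaces of [5].

**Notation:** Let $[T]:=\{1,\dots,T\}$. For a sequence of vectors $f$, let $\|f\|_1:=\sum_t\|f_t\|$ and $\|f\|_2:=(\sum_t\|f_t\|^2)^{1/2}$. Let $\bar f$ be its mean, also viewed as a constant sequence. Products of sequences are taken trial by trial, and $\langle f,h\rangle:=\sum_t\langle f_t,h_t\rangle$. The indicator of a set $I$ is $\mathbf 1_I$, and $\mathbf 1:=\mathbf 1_{[T]}$. Euclidean projection is denoted $\Pi$. The letter $C$ denotes absolute constants that may vary between occurrences.

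## 2 Problem and Results

### 2.1 Online Convex Optimisation

The action set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, has more than one point, and lies in the euclidean unit ball. On each trial $t\in[T]$:

1. The learner plays $x_t\in\mathcal X$.
2. A convex loss $\ell_t$, with subgradients of norm at most $1$, is revealed.

By padding with zero losses we take $T=2^\tau$. Given a *weighting* $\omega\in[0,\infty)^T$ and a *comparator* $u\in\mathcal X^T$, the *weighted regret* is
$$R(\omega,u):=\sum_{t\in[T]}\omega_t\big(\ell_t(x_t)-\ell_t(u_t)\big).$$
Dynamic regret is the case $\omega=\mathbf 1$, and switching regret is its restriction to piecewise constant $u$. Strongly adaptive regret takes $u$ constant and $\omega=\mathbf 1_I$ for a *segment* $I$, that is, a set of consecutive trials. Discounted regret takes $\omega$ geometric.

### 2.2 Weighted Regret

The *segment tree* has root $[T]$. Each vertex $v$ with $|v|>1$ has as children its first half $v^-$ and its second half $v^+$. Let $\mathcal B_j$ be the set of the $2^j$ vertices at depth $j$. A *segmentation* is a partition into segments, and it is *dyadic* if all its segments are vertices.

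For a sequence $f$, let $n(f)$ be the least size of a dyadic segmentation on whose segments $f$ is constant. The *segment norm* is
$$\|f\|_\star:=\inf\Big\{\|f^0\|_1+\sum_{k=1}^m\sqrt{n(f^k)}\,\|f^k\|_2\ :\ m\ge0,\ f=f^0+f^1+\dots+f^m\Big\}.$$
So a step function with $n$ steps and energy $E$ costs $\sqrt{nE}$, and a general sequence is assembled from step functions as cheaply as possible. Define
$$\Psi(\omega,u):=\|\omega\|_\star+\|\omega u\|_\star .$$

A *rearrangement* is a permutation $\pi$ of $[T]$ that maps vertices to vertices. Equivalently, it is obtained by exchanging the two halves of some of the vertices. Rearrangements form a group, which acts on sequences by $(\pi f)_{\pi(t)}=f_t$ and preserves $\|\cdot\|_\star$. For an algorithm $\mathcal A$ define
$$\rho_{\mathcal A}(\omega,u):=\sup\ \mathbb E\,R(\pi\omega,\pi u),\qquad \rho_{\mathcal A}(\omega):=\sup_{x\in\mathcal X}\rho_{\mathcal A}(\omega,x).$$
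The first supremum is over rearrangements $\pi$ and sequences of linear losses, and the expectation is over any randomness of $\mathcal A$. In the second, $x$ is a constant comparator. In particular, $\rho_{\mathcal A}(\mathbf 1)$ is the worst-case static regret.

**Theorem 2.1.** *For every $K>0$ there is a $c>0$, depending only on $K$ and $\mathcal X$, with the following property. If $\rho_{\mathcal A}(\mathbf 1)\le K\sqrt T$, then for every weighting $\omega$ and comparator $u$,*
$$\rho_{\mathcal A}(\omega)\ge c\,\|\omega\|_\star\qquad\text{and}\qquad\max\{\rho_{\mathcal A}(\omega),\,\rho_{\mathcal A}(\omega,u)\}\ge c\,\Psi(\omega,u).$$

*Proof.* See Section 4.4. □

Here $\mathcal A$ may be designed for the particular pair $(\omega,u)$. Our algorithm matches all such algorithms at once.

**Theorem 2.2.** *On every sequence of losses,* REWIND *satisfies $R(\omega,u)\le52\,\Psi(\omega,u)$ for all weightings $\omega$ and comparators $u$.*

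*Proof.* See Section 4.2. □

For $K\ge1$, call a function $B(\omega,u)$ *$K$-fair* if:

- it is invariant under rearranging $\omega$ and $u$ together;
- $B(\mathbf 1,x)\le K\sqrt T$ for all constant comparators $x$;
- $B(\omega,x)\le K\,B(\omega,u)$ for all $\omega$, $u$ and constant $x$.

**Corollary 2.3.** *The bound $52\Psi$ is achievable and $104$-fair. If any algorithm guarantees a $K$-fair bound $B$, then $B\ge c\,\Psi$ everywhere, where $c>0$ depends only on $K$ and $\mathcal X$.*

*Proof.* Fairness follows from $\Psi(\omega,x)\le2\|\omega\|_\star$ and $\|\mathbf 1\|_\star\le\sqrt T$. The rest is Theorems 2.1 and 2.2. □

The hypothesis on static regret cannot be dropped. Gradient descent with step size $\Lambda^{-1/2}$ has regret $\mathcal O(\sqrt\Lambda)$ on all segments of length $\Lambda$. By contrast, $\|\mathbf 1_v\|_\star=\min\{|v|,\sqrt{(j+1)|v|}\}$ for $v\in\mathcal B_j$ (Lemma 4.9).

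The optimal bound is also cheap to attain.

**Theorem 2.4.** *On each trial* REWIND *uses one subgradient, one projection onto $\mathcal X$ and $\mathcal O(d)$ further operations. It stores $\mathcal O(d\ln T)$ numbers.*

*Proof.* See Section 4.2. □

### 2.3 Dynamic Regret

Without weights, the lower bound needs no hypothesis on the algorithm.

**Theorem 2.5.** *For every algorithm $\mathcal A$ and every comparator $u$,*
$$\rho_{\mathcal A}(\mathbf 1,u)\ge\frac{\|u-\bar u\|_\star}{C\sqrt d}.$$
REWIND *satisfies $R(\mathbf 1,u)\le104\sqrt T+52\|u-\bar u\|_\star$.*

*Proof.* See Section 4.3. □

The upper bound is dimension-free. We do not determine the best dependence on $d$ in the lower bounds.

We now relate $\Psi$ to familiar quantities. Let $\operatorname{osc}(u,v):=\max_{s,t\in v}\|u_s-u_t\|$. Let $V_p(u,J)$ be the maximum of $\sum_i\|u_{t_{i+1}}-u_{t_i}\|^p$ over increasing sequences of trials in $J$. Thus $V_1$ is the path length.

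**Theorem 2.6.** *For every segment $I$ and comparator $u$,*
$$\Psi(\mathbf 1_I,u)\le C\sqrt{|I|\ln(eT/|I|)}+12\sum_{v\subseteq I}\sqrt{|v|}\operatorname{osc}(u,v).$$
*For every $p\in[1,2)$ and every segmentation $\mathcal S$ of $I$, the last sum is at most*
$$C_p\sum_{J\in\mathcal S}\sqrt{(1+V_p(u,J))\,|J|},$$
*where $C_p$ depends only on $p$.*

*Proof.* See Section 4.5. □

Taking $I=[T]$ and $p=1$ recovers the switching and dynamic bounds of [18]. The improvement over them can be polynomial. Suppose $u$ moves by $T^{-1/2}$ on each trial but, like a random walk, oscillates by $\mathcal O(\sqrt{|v|/T})$ on the average vertex $v$ of each depth. The path-length bound is then $\Omega(T^{3/4})$ for every segmentation, whereas $\Psi(\mathbf 1,u)\in\mathcal O(\sqrt T\ln T)$.

### 2.4 Prediction with Expert Advice

Here $\mathcal X$ is the simplex on $N$ experts and the losses are linear with coefficients in $[0,1]$. We measure vectors in the $\ell_1$ norm when defining $\|\cdot\|_\star$. Theorem 2.6 holds for this norm too, since its proof does not use the euclidean structure.

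**Theorem 2.7.** *A variant of* REWIND *takes $\mathcal O(N)$ time per trial and satisfies $R(\omega,u)\le22\sqrt{\ln(20N)}\,\|\omega u\|_\star$ for all $\omega$ and $u$.*

*Proof.* See Section 4.6. □

## 3 The Algorithm

### 3.1 The Lifted Problem

Following [1, 10], we maintain an iterate $y_t$ in the cone
$$\mathcal K:=\{(a,z)\in\mathbb R\times\mathbb R^d:\|z\|\le a\}.$$
If $y_t=(a,z)$, put $z_t:=z/a$, or $z_t:=0$ when $a=0$. We play $x_t:=\Pi_{\mathcal X}(z_t)$ and take a subgradient $g_t$ of $\ell_t$ at $x_t$. With $\nu_t:=z_t-x_t$, we correct it as in [6]:
$$\tilde g_t:=\begin{cases}g_t&\text{if }\langle g_t,\nu_t\rangle\ge0,\\ g_t-\langle g_t,\nu_t\rangle\,\nu_t/\|\nu_t\|^2&\text{otherwise.}\end{cases}$$
The *regret vector* is $r_t:=(\langle\tilde g_t,z_t\rangle,\,-\tilde g_t)/\sqrt2$.

### 3.2 REWIND

Each vertex $v$ receives a *stake* $b_v>0$ before its first trial. Its *step size* is $\eta_v:=\sum_{v'\supseteq v}b_{v'}/|v'|$, and we write $\eta_t:=\eta_{\{t\}}$. The iterate and the *projected step* on trial $t$ are
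$$y_t:=\sum_{v\ni t}\frac{b_v}{|v|}\sum_{s\in v,\ s<t}h_s,\qquad h_t:=\frac{\Pi_{\mathcal K}(y_t+\eta_tr_t)-y_t}{\eta_t}.\tag{1}$$
Let $H_v:=\sum_{t\in v}h_t$ and $S_v:=\|H_v\|/\sqrt{|v|}$. After its last trial, $v$ yields a *payout*
$$W_v:=\begin{cases}b_vS_v^2+b_v&\text{if }|v|=1,\\ b_vS_v^2+\tfrac15W_{v^-}+W_{v^+}&\text{otherwise.}\end{cases}\tag{2}$$
The stakes are
$$b_{[T]}:=1,\qquad b_{v^-}:=\tfrac14b_v,\qquad b_{v^+}:=\tfrac14b_v+\tfrac25W_{v^-}.\tag{3}$$
Each vertex thus bets that the projected steps will drift during its lifetime. What is won in a first half is reinvested in the second.

Suppose $v$ starts on trial $s$. By (1), the iterate on the first trial of $v^+$ is
$$y_s+\eta_vH_{v^-}.\tag{4}$$
So the algorithm rewinds to trial $s$ and replays the first half as a single step. This gives Algorithm 1. There, $\Lambda_t$ is the length of the largest vertex starting on trial $t$. That is, $\Lambda_1=T$, and otherwise $\Lambda_t$ is the largest power of two dividing $t-1$.

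**Algorithm 1** REWIND

```
y_1 ← 0 ;  Σ_1 ← 0 ;  Q_1 ← 0 ;  θ_1 ← 0 ;  B_1 ← 1
for t ∈ [T] do
    play x_t and compute r_t from y_t, as in Section 3.1
    η ← θ_t + B_t (2Λ_t − 1) / Λ_t²
    h ← ( Π_K(y_t + η r_t) − y_t ) / η
    Σ_{t+1} ← Σ_t + h
    Q_{t+1} ← Q_t + 2⟨y_t, h⟩ + η (‖h‖² − 1)
    if t < T then
        Λ ← Λ_{t+1} ;  s ← t + 1 − Λ
        H ← Σ_{t+1} − Σ_s ;  b ← B_s (Λ / Λ_s)²
        θ_{t+1} ← θ_s + 2 B_s (Λ_s − Λ) / Λ_s²
        W ← 2b + Q_{t+1} − Q_s − 2⟨y_s, H⟩ − θ_{t+1} (‖H‖² − Λ)
        B_{t+1} ← b + 2W/5
        y_{t+1} ← y_s + θ_{t+1} H
    end if
end for
```

### 3.3 Comparison to RESET

Both algorithms place a learner at each vertex of the segment tree. RESET mixes these learners with Hedge, which bounds the regret on dyadic segmentations from above. REWIND instead dominates the regret vectors by a sequence $h$ whose partial sums are small in every direction. This two-sided control lets us split a weighting or comparator into step functions of arbitrary sign.

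The flow of stakes through the tree resembles partition tree weighting [20], and the step (4) resembles the Lookahead optimiser [24]. Because the learners in (1) are added rather than mixed, there is no logarithmic time overhead of the kind studied in [16].

## 4 Analysis

This section proves the theorems from a sequence of lemmas, whose proofs are in Appendix A.

### 4.1 The Noise Level

The *noise level* $\|h\|^\star$ of a sequence $h$ is the least $\lambda$ such that $\|h_t\|\le\lambda$ for all $t$ and
$$\sum_{v\in\mathcal S}\frac1{|v|}\Big\|\sum_{t\in v}h_t\Big\|^2\le\lambda^2|\mathcal S|$$
for all dyadic segmentations $\mathcal S$ of $[T]$. When the values of $f$ are measured in a non-euclidean norm, those of $h$ are measured in its dual.

**Lemma 4.1.** *We always have $\langle h,f\rangle\le\|h\|^\star\|f\|_\star$. Every martingale difference sequence $\xi$ with values in $[-1,1]$ has $\mathbb E\|\xi\|^\star\le C$.*

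### 4.2 The Upper Bound

We show that, whatever the losses, the projected steps have bounded noise level. Let
$$q_t:=2\langle y_t,h_t\rangle+\eta_t(\|h_t\|^2-1).$$

**Lemma 4.2.** *For all $t$ we have $y_t\in\mathcal K$, $\|h_t\|\le1$ and $q_t\le2\langle y_t,r_t\rangle=0$. Moreover, for all $x\in\mathcal X$,*
$$\ell_t(x_t)-\ell_t(x)\le\sqrt2\,\langle h_t,(1,x)\rangle .$$

**Lemma 4.3.** *Let $v$ start on trial $s$, and let $\theta_v:=\eta_v-b_v/|v|$. Then*
$$W_v=2b_v+\sum_{t\in v}q_t-2\langle y_s,H_v\rangle-\theta_v(\|H_v\|^2-|v|).$$

At the root, these two lemmas give $W_{[T]}\le2$. On the other hand, the quadratic bets compound into exponential ones. Let $m_v:=W_v/b_v$.

**Lemma 4.4.** *Every vertex has $1+m_v\ge\exp(S_v^2/450)$, and every internal vertex has*
$$\frac{1+m_v}{20}\ge\frac{1+m_{v^-}}{20}\cdot\frac{1+m_{v^+}}{20}.\tag{5}$$

For any dyadic segmentation $\mathcal S$, iterating (5) gives
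$$1>\frac{1+m_{[T]}}{20}\ge\prod_{v\in\mathcal S}\frac{\exp(S_v^2/450)}{20}.$$
Hence $\|h\|^\star\le\sqrt{450\ln20}$. By Lemmas 4.2 and 4.1,
$$R(\omega,u)\le\sqrt2\,\langle h,(\omega,0)\rangle+\sqrt2\,\langle h,(0,\omega u)\rangle\le\sqrt{900\ln20}\ \Psi(\omega,u)\le52\,\Psi(\omega,u).$$
This proves Theorem 2.2.

For Theorem 2.4, let $B_s$ and $\theta_s$ be the values of $b_v$ and $\theta_v$ for the largest vertex $v$ starting on trial $s$. By (3), the vertex of length $\Lambda$ starting on trial $s$ has stake $B_s(\Lambda/\Lambda_s)^2$ and step size $\theta_s+B_s(2\Lambda_s-\Lambda)/\Lambda_s^2$. Together with (4) and Lemma 4.3, this shows that Algorithm 1 implements (1)–(3).

Projection onto $\mathcal K$ has a closed form costing $\mathcal O(d)$. We count finding the lowest set bit of an integer as one operation. The variables indexed by $s$ are needed only during the largest vertex starting at $s$, so one record for each value of $\Lambda_s$ suffices. This proves Theorem 2.4.

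### 4.3 The Width of a Rearrangement Class

For a sequence $f$ in $\mathbb R^d$ define
$$\beta(f):=\mathbb E\max_\pi\langle\varepsilon,\pi f\rangle,$$
where all coordinates of $\varepsilon$ are independent uniform signs. The same definition applies to sequences indexed by a vertex. Adding a constant sequence to $f$ does not change $\beta(f)$.

The following structural fact says that a sequence whose rearrangements cluster is close to a step function with few steps.

**Lemma 4.5.** *Let $\pi$ be a uniformly random rearrangement, and let*
$$\psi(z):=-\ln\max_y\mathbb E\exp(-\|\pi z-y\|_2^2).$$
*For every $z$ there is a $z'$ with $n(z')+\|z-z'\|_2^2\le2+155\,\psi(z)$.*

Applying this at every scale gives the next lemma.

**Lemma 4.6.** *Every $f$ satisfies $\|f-\bar f\|_\star\le C\beta(f)$.*

Against linear losses a randomised algorithm can be replaced by its expected action. So from now on $\mathcal A$ is deterministic. Take
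$$\ell_t(x):=-\langle\varepsilon_t,x\rangle/\sqrt d.\tag{6}$$
The learner's expected loss is zero, so $\rho_{\mathcal A}(\mathbf 1,u)\ge\beta(u)/\sqrt d$. Lemma 4.6 now gives the lower bound of Theorem 2.5. The upper bound follows from Theorem 2.2, because $\|\mathbf 1\|_\star$ and $\|\bar u\|_\star$ are at most $\sqrt T$.

### 4.4 The Lower Bound for Weightings

With weights this argument fails. The learner's weighted loss depends on the rearrangement, and a learner that reacts quickly can profit exactly where the weight falls. We show that a bound on static regret rules this out.

Choose a unit vector $e$ for which $\{\langle e,x\rangle:x\in\mathcal X\}$ is an interval of length $2\Delta>0$. Use losses $g_t\langle e,\cdot\rangle$ with $g_t\in\{-1,1\}$, and rescale the interval to $[-1,1]$. Then $\mathcal A$ becomes a *scalar strategy*: a choice of $x_t\in[-1,1]$ as a function of $g_1,\dots,g_{t-1}$.

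Let $\mathcal W$ be the convex hull of the rearrangements of $\omega$. Put $K':=K/\Delta$ and $\rho:=\rho_{\mathcal A}(\omega)/\Delta$. For all $g$, all $w\in\mathcal W$ and both signs,
$$\sum_tg_tx_t\le K'\sqrt T,\qquad\sum_tw_tg_t(x_t\pm1)\le\rho.\tag{7}$$
The constant sequence $\bar\omega$ lies in $\mathcal W$. Taking $g$ uniformly random, Khintchine's inequality gives
$$\rho\ge\bar\omega\sqrt{T/2}.\tag{8}$$

We first replace the strategy by one that moves slowly on random input.

**Lemma 4.7.** *Given (7), there is a scalar strategy $x'$, with input $\varepsilon\in\{-1,1\}^T$, that has the following properties.*

1. *For all $\varepsilon$, all $w\in\mathcal W$ and both signs, $\sum_tw_t\varepsilon_t(x'_t\pm1)\le2\rho$.*
2. *For each depth $j$ there is a sequence $x^j$ that is constant on each $v\in\mathcal B_j$, with a value determined by the input before $v$. For uniformly random $\varepsilon$ it satisfies*
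$$\kappa_j^2:=\tfrac1T\,\mathbb E\|x'-x^j\|_2^2\le24K'(j+2)^2\,2^{-j/2}.$$

Next we choose a rearrangement that correlates with the input but is too spread out for a slow strategy to follow. Let $\beta_j:=\sum_{v\in\mathcal B_j}\beta(\omega|_v)$.

**Lemma 4.8.** *There is a depth $k$, bounded by a function of $K'$ alone, such that $\beta_k\le8\rho$.*

Let $A_j$ be the operator that averages a sequence over each vertex of $\mathcal B_j$. Apply Lemma 4.6 inside each vertex of $\mathcal B_k$. Extending a sequence by zero from such a vertex adds at most $k$ steps, so
$$\|\omega-A_k\omega\|_\star\le C\sqrt{k+1}\,\beta_k .$$
Since $\omega\ge0$, every value of $A_k\omega$ is at most $2^k\bar\omega$. Therefore
$$\|A_k\omega\|_\star\le2^{k/2}\|A_k\omega\|_2\le2^k\bar\omega\sqrt T.$$
By Lemma 4.8 and (8), $\|\omega\|_\star\le C2^k\rho$. This is the first claim of Theorem 2.1.

For the second claim use the losses (6), and put $\xi_t:=\langle\varepsilon_t,x_t\rangle/\sqrt d$. Then
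$$R(\pi\omega,\pi u)=\langle\varepsilon,\pi(\omega u)\rangle/\sqrt d-\langle\xi,\pi\omega\rangle .$$
Since $\xi$ is a martingale difference sequence in $[-1,1]$, Lemma 4.1 gives
$$\beta(\omega u)/\sqrt d\le\rho_{\mathcal A}(\omega,u)+C\|\omega\|_\star .$$
Lemma 4.6 gives $\|\omega u\|_\star\le C\beta(\omega u)+\bar\omega\sqrt T$. Combining these with the first claim and (8) proves Theorem 2.1.

### 4.5 Estimating the Segment Norm

**Lemma 4.9.** *Let $v\in\mathcal B_j$. Then $\|\mathbf 1_v\|_\star=\min\{|v|,\sqrt{(j+1)|v|}\}$. If $f$ vanishes outside $v$ and $\|f_t\|\le1$ for all $t$, then*
$$\|f\|_\star\le\sqrt{(2j+1)|v|}+12\sum_{v'\subseteq v}\sqrt{|v'|}\operatorname{osc}(f,v').$$

A segment $I$ is the disjoint union of the maximal vertices it contains, and at most two of these have any given length. Apply Lemma 4.9 to $\mathbf 1_v$ and $\mathbf 1_vu$ for each of them. The square-root terms sum to at most $C\sqrt{|I|\ln(eT/|I|)}$, which gives the first claim of Theorem 2.6. The second claim is the following lemma.

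**Lemma 4.10.** *For $p\in[1,2)$ and any segmentation $\mathcal S$ of $I$,*
$$\sum_{v\subseteq I}\sqrt{|v|}\operatorname{osc}(u,v)\le C_p\sum_{J\in\mathcal S}\sqrt{(1+V_p(u,J))|J|}.$$

### 4.6 Expert Advice Analysis

Run one copy of (1) and (2) for each expert $i$, with the cone $[0,\infty)$. Play $x_t$ proportional to $(y_{t,i})_i$, or uniform if this vector is zero. Given the loss vector $g_t$, set $r_{t,i}:=\langle g_t,x_t\rangle-g_{t,i}$. Then $|r_{t,i}|\le1$ and $\sum_iy_{t,i}r_{t,i}=0$. With $\widetilde W_v:=\frac1N\sum_iW_{v,i}$, replace the last rule of (3) by
$$b_{v^+,i}:=\tfrac14b_{v,i}+\tfrac15W_{v^-,i}+\tfrac15\widetilde W_{v^-}.$$

The proof of Lemma 4.2 gives $|h_{t,i}|\le1$, $r_{t,i}\le h_{t,i}$ and $\sum_iq_{t,i}\le0$.

The identity of Lemma 4.3 acquires a term $\frac25(\widetilde W_{v'}-W_{v',i})$ for each first half $v'\subsetneq v$. These terms sum to zero over $i$, so $\widetilde W_{[T]}\le2$. In Algorithm 1 we add the term to $Q_{t+1}$ once $W$ has been computed, so the time per trial is $\mathcal O(N)$.

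The proof of Lemma 4.4 uses only $b_{v^+}\ge\frac14b_v+\frac15W_{v^-}$, so it applies to each copy. Put $\mu_v:=\widetilde W_v/\min_ib_{v,i}$. The same calculation shows that $\mu_v$ satisfies (5). Also $1+\mu_v\ge(1+m_{v,i})/N$ for every $i$. As in Section 4.2, we get
$$\sum_{v\in\mathcal S}\max_iS_{v,i}^2\le450\ln(20N)\,|\mathcal S|.$$
Finally $R(\omega,u)=\langle r,\omega u\rangle\le\langle h,\omega u\rangle$, and Lemma 4.1 gives Theorem 2.7.

## A Proofs

We use four published results. For a finite set $U\subset\mathbb R^m$, let $b(U):=\mathbb E\max_{x\in U}\langle\varepsilon,x\rangle$ for uniform signs $\varepsilon$. Let $\gamma(U)$ be the same quantity with a standard Gaussian vector in place of $\varepsilon$.

- **The Bernoulli theorem [3].** There are sets with $U\subseteq U_1+U_2$, $\sup_{x\in U_1}\sum_i|x_i|\le Cb(U)$ and $\gamma(U_2)\le Cb(U)$.
- **The majorising measure theorem [19].** There are sets $E_0,E_1,\dots$ with $|E_0|=1$ and $|E_k|\le2^{2^k}$ such that $\sum_k2^{k/2}\operatorname{dist}(x,E_k)\le C\gamma(U)$ for all $x\in U$.
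- **Bonami's inequality [17].** Let $\varepsilon'$ be $\varepsilon$ with each sign flipped independently with probability $1/4$. Every function $\varphi$ satisfies $\|\mathbb E[\varphi(\varepsilon')\mid\varepsilon]\|_{L^2}\le\|\varphi\|_{L^{5/4}}$.
- **The Khintchine–Kahane inequality [15].** Every seminorm $Y$ of $\varepsilon$ satisfies $\|Y\|_{L^2}\le C\,\mathbb EY$. For the absolute value of a linear form one may take $C=\sqrt2$.

### A.1 Lemma 4.1

If $f$ is constant on the segments of a dyadic segmentation $\mathcal S$, then Cauchy–Schwarz gives $\langle h,f\rangle\le\|h\|^\star\sqrt{|\mathcal S|}\,\|f\|_2$. Every $f$ satisfies $\langle h,f\rangle\le\|h\|^\star\|f\|_1$. Summing over a decomposition of $f$ gives the first claim.

For the second, let $X_v:=\sum_{t\in v}\xi_t/\sqrt{|v|}$. Conditionally on the trials before $v$, Hoeffding's lemma gives $\mathbb E e^{\lambda X_v}\le e^{\lambda^2/2}$ for all $\lambda$. Integrating over $\lambda\sim\mathcal N(0,\frac12)$ gives $\mathbb Ee^{X_v^2/4}\le\sqrt2$. Hence
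$$\mathbb E\exp\Big(\tfrac14\sum_{v\in\mathcal S}X_v^2\Big)\le2^{|\mathcal S|/2}.$$
There are at most $4^n$ dyadic segmentations of size $n$. So for $a\ge1$,
$$\mathbb P(\|\xi\|^\star>a)\le\sum_{n\ge1}\big(4\sqrt2\,e^{-a^2/4}\big)^n .$$
Integrating over $a\ge4$ proves the claim.

### A.2 Lemma 4.2

We show by induction on $|v|$ that if $v$ starts on trial $s$ and $y_s\in\mathcal K$, then $y_t\in\mathcal K$ for all $t\in v$ and $y_s+\eta_vH_v\in\mathcal K$. For a leaf this is (1).

For an internal vertex, the hypothesis for $v^-$ gives $y_s+\eta_{v^-}H_{v^-}\in\mathcal K$. Since $\eta_v\le\eta_{v^-}$, convexity puts the point (4) in $\mathcal K$. The same argument for $v^+$ gives $y_s+\eta_vH_{v^-}+\eta_vH_{v^+}\in\mathcal K$. As $y_1=0$, all iterates lie in $\mathcal K$.

We have $\|\tilde g_t\|\le1$ and $\|z_t\|\le1$, so $\|r_t\|\le1$. Projection is non-expansive and fixes $y_t$, so $\|h_t\|\le1$. Since $y_t$ is a multiple of $(1,z_t)$, we have $\langle y_t,r_t\rangle=0$. Projection also fixes $0$, so $\|y_t+\eta_th_t\|^2\le\|y_t+\eta_tr_t\|^2$. Expanding this gives $q_t\le2\langle y_t,r_t\rangle$.

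Finally, $\tilde g_t=g_t+\lambda\nu_t$ with $\lambda\ge0$. We have $\langle\tilde g_t,\nu_t\rangle\ge0$, and $\langle\nu_t,x_t-x\rangle\ge0$ for $x\in\mathcal X$. Thus
$$\ell_t(x_t)-\ell_t(x)\le\langle g_t,x_t-x\rangle\le\langle\tilde g_t,z_t-x\rangle=\sqrt2\,\langle r_t,(1,x)\rangle .$$
The residual $\eta_t(r_t-h_t)$ of the projection onto $\mathcal K$ has non-positive inner product with every point of $\mathcal K$. Since $(1,x)\in\mathcal K$, the last claim follows.

### A.3 Lemma 4.3

For an internal vertex, (2) and (3) give
$$W_v-2b_v=b_v(S_v^2-1)+(W_{v^-}-2b_{v^-})+(W_{v^+}-2b_{v^+}).$$
For a leaf only the first term is present. Hence
$$W_v-2b_v=\sum_{v'\subseteq v}b_{v'}(S_{v'}^2-1).$$

Write $H_{v,t}$ for the sum of $h$ over the trials of $v$ before $t$. For $t\in v$, equation (1) gives
$$y_t=y_s+\theta_vH_{v,t}+\sum_{v':\,t\in v'\subseteq v}\frac{b_{v'}}{|v'|}H_{v',t},\qquad\eta_t=\theta_v+\sum_{v':\,t\in v'\subseteq v}\frac{b_{v'}}{|v'|}.$$
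Every vertex $v'$ satisfies $\sum_{t\in v'}\big(2\langle H_{v',t},h_t\rangle+\|h_t\|^2-1\big)=\|H_{v'}\|^2-|v'|$. Therefore
$$\sum_{t\in v}q_t=2\langle y_s,H_v\rangle+\theta_v(\|H_v\|^2-|v|)+\sum_{v'\subseteq v}b_{v'}(S_{v'}^2-1),$$
which is the claim.

### A.4 Lemma 4.4

Using (2) and $b_{v^+}\ge\frac14b_v+\frac15W_{v^-}$, we get
$$m_v\ge S_v^2+\frac{m_{v^-}}{20}+m_{v^+}\Big(\frac14+\frac{m_{v^-}}{20}\Big).$$
This implies (5). Also $m_v\ge S_v^2$ at every vertex.

Put $\phi_v:=\ln((1+m_v)/20)$, so that $\phi_v\ge-\ln20$. We show by induction that $S_v\ge5$ implies $\phi_v\ge S_v^2/450$.

If $5\le S_v\le45$, use $\ln((1+S_v^2)/20)\ge S_v^2/450$. This holds at both endpoints, and hence in between by concavity in $S_v^2$.

If $S_v>45$ then $v$ is internal, and $\sqrt2S_v\le S_{v^-}+S_{v^+}$. When both children have $S\ge5$, (5) gives
$$\phi_v\ge(S_{v^-}^2+S_{v^+}^2)/450\ge S_v^2/450 .$$
Otherwise one child has $S\ge\sqrt2S_v-5$, and so
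$$\phi_v\ge(\sqrt2S_v-5)^2/450-\ln20\ge S_v^2/450 .$$
The last step holds because $(\sqrt2S_v-5)^2-S_v^2>1400>450\ln20$.

This proves the lemma when $S_v\ge5$. For $S_v<5$ we have directly $1+m_v\ge1+S_v^2\ge\exp(S_v^2/450)$.

### A.5 Lemma 4.5

For a vertex $v$, with $\pi$ uniform over the rearrangements of $v$, define:

- $F_v(y):=\mathbb E\exp(-\|\pi(z|_v)-y\|_2^2)$ and $\psi_v:=-\ln\max_yF_v(y)\ge0$;
- $D_v$, the squared distance from $z|_v$ to the constant sequences;
- $U_v:=\min_{\mathcal S}\sum_{v'\in\mathcal S}(1+D_{v'})$, over dyadic segmentations $\mathcal S$ of $v$.

We prove by induction that $D_v\ge1$ implies $U_v\le155\psi_v$. Since $D_v<1$ implies $U_v<2$, it follows that $U_v\le2+155\psi_v$ for every $v$. At the root this is the lemma.

Let $D_v\ge1$, so that $v$ is internal. We first show that
$$\psi_v\ge1/9.\tag{9}$$
Suppose that for some $y$, more than half of all $\pi$ satisfy $\|\pi(z|_v)-y\|_2<1/2$. Then for every rearrangement $\sigma$ there is a $\pi$ such that both $\pi$ and $\pi\sigma$ satisfy this. Hence $\|\sigma(z|_v)-z|_v\|_2<1$. Averaging over $\sigma$ gives $D_v<1$, a contradiction. So $F_v\le(1+e^{-1/4})/2<e^{-1/9}$, which proves (9).

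A uniform rearrangement of $v$ rearranges the two halves independently and then exchanges them with probability $1/2$. Splitting the argument of $F_v$ into halves $(y,y')$, we get
$$F_v(y,y')=\tfrac12F_{v^-}(y)F_{v^+}(y')+\tfrac12F_{v^+}(y)F_{v^-}(y').\tag{10}$$
In particular $\psi_v\ge\psi_{v^-}+\psi_{v^+}$. Since $U_v\le U_{v^-}+U_{v^+}$, we are done if both children have $D\ge1$.

Otherwise assume, by symmetry, that $D_{v^+}<1$. Then $U_v\le4+155\psi_{v^-}$, so we are done if $\psi_v\ge\psi_{v^-}+1/4$.

In the remaining case let $(y,y')$ maximise $F_v$. By (10),
$$\tfrac12\big(F_{v^+}(y)+F_{v^+}(y')\big)\ge e^{-1/4}.$$
So both values are at least $2e^{-1/4}-1>e^{-1}$. Thus each of $y$ and $y'$ is within distance $1$ of a rearrangement of $z|_{v^+}$. Each is therefore within distance $2$ of the constant sequence equal to the mean of $z|_{v^+}$.

It follows that $(y,y')$ is within $\sqrt8$ of a constant sequence. It is also within $\sqrt{\psi_v}$ of some rearrangement of $z|_v$. Hence $\sqrt{D_v}\le\sqrt{\psi_v}+\sqrt8$, and by (9),
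$$U_v\le1+D_v\le17+2\psi_v\le155\psi_v .$$

### A.6 Lemma 4.6

Write $\beta:=\beta(f)$. If $\beta=0$ then all rearrangements of $f$ coincide and $f$ is constant, so assume $\beta>0$.

By the Bernoulli theorem we can write $\pi f=a_\pi+z_\pi$ for every $\pi$, with $\|a_\pi\|_1\le C\beta$ and $\gamma(\{z_\pi\})\le C\beta$. Average over the group:
$$a:=\mathbb E_\pi\,\pi^{-1}a_\pi,\qquad z:=\mathbb E_\pi\,\pi^{-1}z_\pi .$$
Then $f=a+z$ and $\|a-\bar a\|_\star\le2\|a\|_1\le C\beta$.

For any $\sigma$ we have $\sigma z=\mathbb E_\pi\,\pi z_{\pi^{-1}\sigma}$. So every vector $G$ satisfies
$$\max_\sigma\langle G,\sigma z\rangle\le\mathbb E_\pi\max_{\pi'}\langle\pi^{-1}G,z_{\pi'}\rangle .$$
Taking $G$ Gaussian gives $\gamma(\{\sigma z\})\le C\beta$.

Take the sets $E_k$ of the majorising measure theorem for $\{\sigma z\}$, and put
$$\delta_k:=2^{-k}\beta+\mathbb E_\pi\operatorname{dist}(\pi z,E_k).$$
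Then $\sum_k2^{k/2}\delta_k\le C\beta$. By Markov's inequality, some $y\in E_k$ has
$$\mathbb P_\pi(\|\pi z-y\|_2\le2\delta_k)\ge2^{-2^k-1}.$$
Hence $\psi(2^{k/2}z/\delta_k)\le6\cdot2^k$. After rescaling, Lemma 4.5 gives $z^k$ with
$$n(z^k)\le C2^k,\qquad\|z-z^k\|_2\le C\delta_k .$$

The common refinement of two dyadic segmentations is dyadic, and its size is at most the sum of their sizes. Therefore
$$\|z^{k+1}-z^k\|_\star\le C2^{k/2}(\delta_k+\delta_{k+1}).$$
Since $E_0$ is a single point and $\bar z=\mathbb E_\pi\pi z$, we have $\|z-\bar z\|_2=\mathbb E_\pi\|\pi z-\bar z\|_2\le2\delta_0$. So $\|z^0-\bar z\|_\star\le C\delta_0$. As $z^k\to z$, summing gives $\|z-\bar z\|_\star\le C\beta$, and the lemma follows.

### A.7 Lemma 4.7

Fix a vertex $v$ and the input $g$ before $v$. Let $c_v$ be the maximum of $\mathbb E\sum_{t\in v}g_tx_t$ over all distributions of $g|_v\in\{-1,1\}^v$ with $\mathbb E\sum_{t\in v}g_t=0$. Call a maximising distribution a *drain*. The uniform distribution shows that $c_v\ge0$. By linear programming duality there is an $a_v\in\mathbb R$ with
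$$\sum_{t\in v}g_t(x_t-a_v)\le c_v\quad\text{for all }g|_v.\tag{11}$$
The drain, $c_v$ and $a_v$ are functions of the input before $v$.

**The new strategy.** Mark each vertex independently, using probability $(j+2)^{-2}$ at depth $j$. Call a vertex *reached* if none of its strict ancestors is marked. Call a trial *live* if no vertex containing it is marked. Every trial is live with the same probability
$$\alpha\ge\prod_{j\ge0}\big(1-(j+2)^{-2}\big)=1/2.$$

Given $\varepsilon$, run the original strategy on the following input. On a live trial set $g_t:=\varepsilon_t$. On a reached marked vertex, draw the input afresh from its drain. Define
$$x'_t:=\mathbb E[x_t\mid t\text{ live}],\qquad c'_v:=\mathbb E[c_v\mid v\text{ reached}],\qquad a'_v:=\mathbb E[a_v\mid v\text{ reached}].$$
These expectations are over the marks and draws, with $\varepsilon$ fixed. Thus $x'_t$ depends only on $\varepsilon$ before $t$, while $c'_v$ and $a'_v$ depend only on $\varepsilon$ before $v$.

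**Property 1.** Given $w\in\mathcal W$, replace $w$ by its mean on each reached marked vertex. The result is an average of rearrangements of $w$, so it lies in $\mathcal W$. It depends on the marks but not on the draws.

Apply the second inequality of (7) to this weighting and take expectations. A reached marked vertex $v$ contributes a non-negative multiple of $c_v$, because its drain has mean sum zero. The live trials contribute $\alpha\sum_tw_t\varepsilon_t(x'_t\pm1)$. Property 1 follows.

**Property 2.** Taking expectations in the first inequality of (7) gives
$$\alpha\sum_t\varepsilon_tx'_t+\sum_j\sum_{v\in\mathcal B_j}\frac{\mathbb P(v\text{ reached})}{(j+2)^2}\,c'_v\le K'\sqrt T.$$
For uniform $\varepsilon$ the first sum has mean zero. Each vertex is reached with probability at least $1/2$, so
$$\mathbb E\sum_{v\in\mathcal B_j}c'_v\le2K'(j+2)^2\sqrt T.\tag{12}$$

Next take the expectation of (11) given that $v$ is reached. The marks on $v$ and its descendants are independent of $a_v$. Every trial of $v$ is live with the same conditional probability, which is at least $1/2$. Drains again contribute non-negatively. Hence
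$$\sum_{t\in v}\varepsilon_t(x'_t-a'_v)\le2c'_v\quad\text{for all }\varepsilon .$$

Condition on $\varepsilon$ before $v$. Put $d_t:=x'_t-a'_v$, $c:=2c'_v$ and $\lambda:=2\sqrt{|v|}$. The martingale
$$M_t:=c-\sum_{s\in v,\ s\le t}\varepsilon_sd_s$$
is non-negative at the end of $v$, and hence throughout. In particular $|d_t|\le M_{t-1}$. We claim that
$$\mathbb E\min\Big\{\sum_{t\in v}d_t^2,\ \lambda^2\Big\}\le3c\lambda.\tag{13}$$
This is trivial if $c\ge\lambda$. Otherwise stop $M$ when it first reaches $\lambda$ or more, which happens with probability at most $c/\lambda$. The stopped martingale lies in $[0,2\lambda]$ and has mean $c$. Its expected quadratic variation is therefore at most $2c\lambda$, and (13) follows.

On $v\in\mathcal B_j$, let $x^j$ be $a'_v$ clipped to $[-1,1]$. Then $\sum_{t\in v}(x'_t-x^j_t)^2$ is at most the minimum in (13). Its conditional mean is thus at most $12c'_v\sqrt{|v|}$. Summing over $\mathcal B_j$ and using (12) gives Property 2.

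### A.8 Lemma 4.8

Note that $\beta_j$ is non-increasing in $j$ and $\beta_\tau=0$. We choose $k$ at the end, as a function of $K'$. If that choice exceeds $\tau$, take $k=\tau$, and there is nothing to prove.

**The weighting.** Let $\varepsilon$ be uniform, and let $\varepsilon'$ be as in Bonami's inequality. Independently, draw a uniform rearrangement and record only how it permutes $\mathcal B_k$. Among the rearrangements that permute $\mathcal B_k$ in this way, let $\pi$ be a uniformly chosen maximiser of $\langle\varepsilon',\pi\omega\rangle$. Put
$$w(\varepsilon):=\mathbb E[\pi\omega\mid\varepsilon]\in\mathcal W.$$
Then $A_kw=\bar\omega$. For $v\in\mathcal B_k$, the restriction $w|_v$ depends only on $\varepsilon|_v$. Since $\mathbb E[\varepsilon\mid\varepsilon']=\varepsilon'/2$, we have $\mathbb E\langle w,\varepsilon\rangle=\beta_k/2$.

By symmetry, $\pi$ is uniformly distributed. So for $v,v'\in\mathcal B_j$, the function $\mathbb P(\pi v'=v\mid\varepsilon')$ lies in $[0,1]$ and has mean $2^{-j}$. Let $P_{v',v}:=\mathbb P(\pi v'=v\mid\varepsilon)$. Bonami's inequality gives
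$$\|P_{v',v}\|_{L^2}\le2^{-4j/5}.\tag{14}$$

**The main term.** Let $w^\pm:=w(\pm\varepsilon)$. Apply Property 1 of Lemma 4.7 to $w^+$ with the plus sign and to $w^-$ with the minus sign. Adding and taking expectations,
$$\beta_k+\mathbb E\langle w^++w^-,\varepsilon x'\rangle\le4\rho .$$
For $v\in\mathcal B_k$, the sum $\sum_{t\in v}(w^+_t+w^-_t)\varepsilon_t$ is an odd function of $\varepsilon|_v$. It is independent of the value of $x^k$ on $v$. Hence $\mathbb E\langle w^++w^-,\varepsilon x^k\rangle=0$. Also $\mathbb E\langle\bar\omega,\varepsilon(x'-x^k)\rangle=0$. Writing
$$X^\pm_j:=\langle w^\pm-A_jw^\pm,\ \varepsilon(x'-x^j)\rangle,$$
we obtain
$$\beta_k\le4\rho+\mathbb E|X_k^+|+\mathbb E|X_k^-|.\tag{15}$$

**The error terms.** We treat $X_j:=X_j^+$. The other sign is identical, since (14) is unchanged by $\varepsilon\mapsto-\varepsilon$. We have $X_\tau=0$, and for $k\le j<\tau$,
$$X_j-X_{j+1}=\langle A_{j+1}w-A_jw,\ \varepsilon(x'-x^j)\rangle+\langle w-A_{j+1}w,\ \varepsilon(x^{j+1}-x^j)\rangle.\tag{16}$$

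Let $\chi_v:=(\mathbf 1_{v^-}-\mathbf 1_{v^+})/\sqrt{|v|}$. The first term of (16) equals
$$\sum_{v\in\mathcal B_j}\langle w,\chi_v\rangle\,\langle\chi_v,\varepsilon(x'-x^j)\rangle .$$
The convex hull of the rearrangements of $\omega|_{v'}$ contains its mean plus or minus $\langle\omega,\chi_{v'}\rangle\chi_{v'}$. So Khintchine's inequality gives $|\langle\omega,\chi_{v'}\rangle|\le\sqrt2\,\beta(\omega|_{v'})$. Moreover,
$$|\langle w,\chi_v\rangle|\le\sum_{v'\in\mathcal B_j}P_{v',v}\,|\langle\omega,\chi_{v'}\rangle| .$$
By (14), each first factor has $L^2$ norm at most $\sqrt2\cdot2^{-4j/5}\beta_k$.

Each second factor is a sum of martingale differences, with second moment $\mathbb E\sum_{t\in v}(x'_t-x_t^j)^2/|v|$. By Cauchy–Schwarz, their $L^2$ norms sum to at most $2^j\kappa_j$. So the first term of (16) has expected absolute value at most $\sqrt2\cdot2^{j/5}\kappa_j\beta_k$.

For $v\in\mathcal B_{j+1}$, let $\zeta_v$ be the value of $x^{j+1}-x^j$ on $v$. The second term of (16) is at most, in absolute value,
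$$\sum_{v,v'\in\mathcal B_{j+1}}|\zeta_v|\,P_{v',v}\,Y_{v',v},\qquad Y_{v',v}:=\max_{\sigma:\,\sigma v'=v}\Big|\sum_{t\in v}\varepsilon_t\,(\sigma\omega-A_{j+1}\sigma\omega)_t\Big| .$$
The variable $Y_{v',v}$ is a seminorm of $\varepsilon|_v$, so it is independent of $\zeta_v$. The sums inside it average to zero over $\sigma$, so $\mathbb EY_{v',v}\le2\beta(\omega|_{v'})$. By Cauchy–Schwarz, (14) and the Khintchine–Kahane inequality, each summand has mean at most
$$C\,2^{-4j/5}\,\|\zeta_v\|_{L^2}\,\beta(\omega|_{v'}).$$
Also $\sum_v\|\zeta_v\|_{L^2}\le2^{j+1}(\kappa_j+\kappa_{j+1})$. So the second term of (16) has expected absolute value at most $C2^{j/5}(\kappa_j+\kappa_{j+1})\beta_k$.

Summing over $j$ and using Property 2 of Lemma 4.7,
$$\mathbb E|X^\pm_k|\le C\sqrt{K'}\,\beta_k\sum_{j\ge k}(j+3)\,2^{-j/20}.$$
Choose $k$, depending only on $K'$, so that the right-hand side is at most $\beta_k/4$. Then (15) gives $\beta_k\le8\rho$.

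### A.9 Lemma 4.9

The upper bound on $\|\mathbf 1_v\|_\star$ holds because $n(\mathbf 1_v)\le j+1$. For the lower bound, let $h:=\min\{1,\sqrt{(j+1)/|v|}\}\,\mathbf 1_v$. By Lemma 4.1 it suffices to show that $\|h\|^\star\le1$. Take a dyadic segmentation $\mathcal S$ and consider the sum defining the noise level.

- If $v$ is a union of segments of $\mathcal S$, the sum is at most $j+1\le|\mathcal S|$.
- Otherwise $v$ lies in a segment of depth $j-i$ for some $i\ge1$. The sum is then at most $(j+1)2^{-i}\le j-i+1\le|\mathcal S|$.

For the second claim, put $\lambda_{v'}:=\sqrt{|v'|}\operatorname{osc}(f,v')$ for $v'\subseteq v$. This vanishes at leaves and is monotone under inclusion. For $k\in\mathbb Z$, let $N_k$ be the number of $v'\subseteq v$ with $\lambda_{v'}>2^k$.

The maximal vertices $v'\subseteq v$ with $\lambda_{v'}\le2^k$ partition $v$ into $N_k+1$ segments. Let $f^k$ replace $f$ by its first value on each of them. Then $\|f-f^k\|_2\le2^k\sqrt{N_k+1}$, and $f^k=f$ for all sufficiently negative $k$. Both $n(f^k)$ and $n(f^k-f^{k+1})$ are at most $N_k+1+j$.

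If $N_k\le j$, then $\|f^k\|_\star\le\sqrt{(2j+1)|v|}$. If $N_k>j$, then
$$\|f^k-f^{k+1}\|_\star\le\sqrt{2N_k}\cdot3\cdot2^k\sqrt{2N_k}=6\cdot2^kN_k .$$
Telescope over the $k$ with $N_k>j$, and use $\sum_k2^kN_k\le2\sum_{v'}\lambda_{v'}$. This gives the claim.

### A.10 Lemma 4.10

First consider the vertices $v\subseteq I$ that lie in no single segment of $\mathcal S$. For these,
$$\sqrt{|v|}\operatorname{osc}(u,v)\le2\sum_{J\in\mathcal S}|v\cap J|/\sqrt{|v|}.$$
At most two such vertices of each length $\Lambda$ meet a given $J$. So $J$ is charged at most $4\sum_\Lambda\min\{\Lambda,|J|\}/\sqrt\Lambda\le C\sqrt{|J|}$, where $\Lambda$ ranges over powers of two.

Now fix $J\in\mathcal S$ and let $V:=V_p(u,J)$. If $V=0$ the vertices inside $J$ contribute nothing, so assume $V>0$. There are at most $m:=|J|/\Lambda$ vertices of length $\Lambda$ inside $J$, and the $p$-th powers of their oscillations sum to at most $V$. By Hölder's inequality they contribute at most
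$$\sqrt\Lambda\,\min\{2m,\ V^{1/p}m^{1-1/p}\}\le2\sqrt{V|J|}\ \min\{(m/V)^{1/2},\ (m/V)^{1/2-1/p}\}.$$
As $\Lambda$ varies, $m$ runs through a geometric progression of ratio $2$. Since $p<2$, the last minimum sums to a constant depending only on $p$. Adding the two kinds of contribution proves the lemma.
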